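# The Cost of Leaf Queries on the Entropy-Compressed XBWT of a Trie

Claude

*Autonomous unpublished manuscript*

## Abstract

Carfagna and Tosoni showed that the XBWT of an $n$-node trie over an alphabet of size $\sigma\le n^{1-\Omega(1)}$ can be indexed in $n\mathcal H_k+o(n)$ bits for small $k$, where the entropy $\mathcal H_k$ covers both labels and topology. Their index identifies nodes by co-lexicographic rank and finds a parent in constant time. It scans the alphabet to find the $j$-th child, and they asked how to do better in the same space.

In this paper we show that even deciding whether a node has a child is hard. Let $n^{\Omega(1)}\le\sigma\le n$. Consider any representation of $n\mathcal H_k+R$ bits, stored in cells of $\Theta(\log n)$ bits, that answers parent queries on co-lexicographic ranks with $O(1)$ probes. If it answers leaf queries with $T\le n^\delta$ probes, for a small constant $\delta>0$, then $R=\Omega(n\min\{1,(\log n)/T\})$. The encoding is arbitrary and the probes are adaptive. Thus $R=o(n)$ forces $T=\omega(\log n)$.

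This threshold is exact: for every $T=\omega(\log n)$, their index can answer leaf and degree queries in $O(T)$ time with $o(n)$ more bits. We also support the $j$-th child in $\log n\cdot(\log\log n)^{O(1)}$ time, which under the assumptions above is optimal up to the $\log\log n$ factors. Finally, our method extends Yao's bound of $\Omega((n\log n)/T)$ advice bits for function inversion to the problem of deciding whether a preimage exists, for $\log n\le T\le n^\delta$.

## 1 Introduction

The XBWT of Ferragina et al. [7] sorts the nodes of a labeled tree by the co-lexicographic order of the strings that reach them. The nodes reached by a pattern then form an interval, so an index built on the XBWT refers to a node by its rank in this order. For a trie with $n$ nodes and $\sigma$ symbols, the transform is a $\sigma\times n$ binary matrix whose columns record the outgoing labels of the nodes.

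Carfagna and Tosoni [2] introduced an empirical entropy $\mathcal H_k$ for tries that accounts for labels and topology together. They proved that a row-by-row encoding of this matrix, due to Kosolobov and Sivukhin [11], takes $n\mathcal H_k+o(n)$ bits. The resulting index counts pattern occurrences, and moves to the parent or to the child with a given label in constant time. Unlike the original XBWT, it has no separate array for the topology. A question about a column therefore takes $\Theta(\sigma)$ time in the worst case. For the $j$-th child of a node, they leave open how to improve this time within $n\mathcal H_k+o(n)$ bits [2, Section 6.1].

The simplest question about a column is whether it is empty, that is, whether the node is a leaf. A bitvector of $n$ additional bits answers it in constant time. These bits are determined by the rest of the index, so one may hope to replace them by $o(n)$ bits, as one does for rank and select. Indeed, Raman et al. [15] support parent, child, degree and $j$-th child queries in constant time within $o(n)$ bits of the worst-case entropy, for $\sigma\le n$, when nodes are numbered in level order.

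A node is a leaf exactly when it is outside the image of the parent function. There are strong lower bounds for structures that evaluate a function and also *return* a preimage [9, 17]. Their proofs use the $\Theta(\log n)$ bits of each returned preimage to compress the input. A leaf query returns one bit, and we know of no earlier lower bound for it.

**Our contribution.** We prove that a leaf query obeys the same kind of trade-off as a full inversion, until it becomes cheaper to store all $n$ answers. Let $n^\varepsilon\le\sigma\le n$. Suppose that a representation of $n\mathcal H_k+R$ bits answers parent queries with $t$ cell probes and leaf queries with $T$ cell probes, both on co-lexicographic ranks. Theorem 4.1 shows that

$$R=\Omega\!\left(\frac{n}{t^3}\min\left\{1,\frac{\log n}{T}\right\}\right),$$

provided that $t\le\delta\sqrt{\log n}$ and $T\le n^{\delta/t}$, where $\delta>0$ is a constant. The bound holds for every $k$, and even if a $\delta/t^2$ fraction of the leaf queries is answered incorrectly.

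The proof does not compress the valid memories directly. It puts a Gibbs distribution on *all* memories, with a small penalty for each wrong answer. If $R$ is small, a random memory has few *holes*: nodes reported to be internal that no parent query returns. Resampling one cell often creates a hole. Since resampling is reversible, it also often fills one. If holes are few, many different cells must then be able to fill the same hole, and we rule this out by counting pairs of such cells. The last step is the Cauchy–Schwarz argument behind Chao's lower bound on the number of unseen species in a sample [3].

We then show that the bound is tight when $t=O(1)$ and $R=o(n)$. For every $T=\omega(\log n)$, we add $o(n)$ bits to the index of [2] and answer leaf and degree queries in $O(T)$ time. We answer $j$-th child queries in $O(\log n\,(\log\log n)^{12})$ time, also with $o(n)$ more bits (Theorem 5.1). All operations of the index keep their running times. For polynomial alphabets, and for indexes that retain constant-time parent queries on co-lexicographic ranks, this settles the problem of [2] up to $\log\log n$ factors.

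Section 2 fixes the notation. Section 3 proves a lower bound for testing membership in the image of a function. Section 4 applies it to tries and compares it with earlier bounds. Section 5 gives the upper bounds, and Section 6 lists what remains open.

## 2 Notation

**Sets and entropy.** We write $[n]=\{1,\dots,n\}$ and use $\triangle$ for symmetric difference. Logarithms are in base 2. We denote Shannon entropy by $\mathbf H$, mutual information by $\mathbf I$, and the binary entropy function by $h_2$. Recall that $\mathbf H(X\mid Y)$ is at most the expected length of any prefix-free description of $X$ for a decoder who knows $Y$.

**Tries.** There are $\frac1n\binom{n\sigma}{n-1}$ tries with $n$ nodes over an ordered alphabet of size $\sigma$. The logarithm of this number is denoted by $\mathcal C(n,\sigma)$.

We identify each node with its co-lexicographic rank in $[n]$. The root is $1$, and the other nodes are sorted first by incoming label. In particular, siblings appear in label order. The XBWT is the $\sigma\times n$ binary matrix with a one in position $(c,v)$ if and only if node $v$ has an outgoing edge labeled $c$. It determines the trie.

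The context of a node consists of the last $k$ labels on its path from the root, padded if the path is shorter. Let $n_w$ count the nodes with context $w$, and let $n_{w,c}$ count those among them with an outgoing label $c$. The entropy of [2] is given by

$$n\mathcal H_k=\sum_w\sum_c n_w\,h_2(n_{w,c}/n_w),$$

and it satisfies $\mathcal H_k\le\mathcal H_0$ [2, Section 4].

The queries $\mathrm{parent}(v)$, $\mathrm{child}(v,c)$, $\mathrm{leaf}(v)$ and $\mathrm{degree}(v)$ have their usual meanings, with $\mathrm{parent}(1)=1$. The query $\mathrm{nth}(v,j)$ returns the $j$-th child of $v$, or reports that there is none. Either $\mathrm{degree}(v)$ or $\mathrm{nth}(v,1)$ answers $\mathrm{leaf}(v)$.

**Data structures.** Upper bounds are in the RAM model with words of $\Theta(\log n)$ bits. We use the following results.

**Lemma 2.1** ([2, Theorems 5.4 and 6.1, and Section 6.1]). *Let $\alpha,\varepsilon'\in[0,1)$ be constants and let $\sigma\le n^{\varepsilon'}$. Every trie has an index of $n\mathcal H_k+o(n)$ bits, for all $k\le\max\{0,\alpha\log_\sigma n-2\}$ at once, that answers $\mathrm{parent}$ and $\mathrm{child}$ in $O(1)$ time. It counts the occurrences of a pattern in $O(\log\sigma+\log\log n)$ time per symbol.*

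**Lemma 2.2** ([15, Theorem 4.6] and [13, Theorem 3.1]).

1. *A set of $h$ elements of $[m]$ has an indexable dictionary (ID) of $\log\binom mh+o(h)+O(\log\log m)$ bits. In $O(1)$ time, it tests membership, returns the rank of a member, and selects the member with a given rank.*
2. *For a permutation of $[h]$ given as a black box and any $d\in[h]$, there is a structure of $(h/d)(\log h+\log d+O(1))$ bits that computes an inverse with $d+1$ evaluations and $O(d)$ further time.*

**The cell-probe model.** A *memory* is an element of $\Omega=[W]^s$, that is, a sequence of $s$ cells of $\log W$ bits. We assume $n\le W\le n^b$ for a constant $b$. A query is a deterministic decision tree that probes cells adaptively, and only probes are charged. Queries are defined on all memories: a run that would exceed its budget or return an illegal answer returns a default answer instead.

A *representation of $S$ bits* is an injective map from tries to memories with $s=\lceil S/\log W\rceil$. The map is arbitrary, and its decision trees may depend on $n$ and $\sigma$ in any way.

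We write $M^{i\to z}$ for the memory obtained from $M$ by writing $z$ in cell $i$, and $M_{-i}$ for the contents of the cells other than $i$.

## 3 On the redundancy of testing the image of a function

In this section we prove the lower bound in a form that does not mention tries.

**Definition 3.1 (Scheme).** A *$(t,T)$-scheme* has $n$ *evaluation queries* and $n$ *test queries*, both indexed by $[n]$. On a memory $M$, evaluation query $x$ makes at most $t$ probes and returns $f_M(x)\in[n]$. Test query $y$ makes at most $T$ probes and accepts or rejects.

Let $A_M$ be the image of $f_M$, and let $G_M$ be the set of values whose tests accept. A value is *simple* if it has exactly one preimage under $f_M$. It is a *hole* if it belongs to $G_M\setminus A_M$.

**Theorem 3.2.** *For all constants $\varepsilon>0$ and $b\ge1$ there is $\delta>0$ such that the following holds for all large $n$. Consider a $(t,T)$-scheme with $s\le n^2$, $1\le t\le\delta\sqrt{\log n}$ and $1\le T\le n^{\delta/t}$. Let $F\subseteq\Omega$ have size at least $2^{-R}|\Omega|$, and suppose that:*

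1. *every $M\in F$ has $|G_M\triangle A_M|\le\delta n/t^2$;*
2. *every $M\in F$ has at least $n/5$ simple values;*
3. *every partial function defined on $m$ points of $[n]$ is extended by $f_M$ for at most $|\Omega|\,2^{4n}n^{-\varepsilon m}$ memories $M\in F$.*

*Then*

$$R\ge\frac{\delta n}{t^3}\min\left\{1,\frac{\log n}{T}\right\}.$$

For the rest of the section, assume that the hypotheses hold and that the conclusion fails. We may assume $\varepsilon\le1$. Let $K>2^{45}$ be an integer, large in terms of $\varepsilon$ and $b$, and take $n$ large in terms of $K$. Set

$$\delta=\frac1{11K^3},\qquad q=n^{1/(10Kt)},\qquad \beta=\frac1K\min\left\{\frac1t,\frac{\log q}{T}\right\}.$$

Since $t\le\sqrt{\log n}$, the number $q$ grows faster than every power of $\log n$. We will use the inequalities

$$Kt\le q,\qquad T\le q,\qquad \beta Kt\le1,\qquad \beta KT\le\log q. \tag{1}$$

### 3.1 A distribution on memories

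Define the *distance* and the *energy* of a memory by

$$D(M)=\min_{M^*\in F}\Big(|\{i:M_i\ne M^*_i\}|+|\{x:f_M(x)\ne f_{M^*}(x)\}|\Big),$$

$$\Phi(M)=D(M)+|G_M\triangle A_M|.$$

Let $\mu(M)=2^{-\beta\Phi(M)}/Z$, where $Z$ is the normalising constant. From now on a random memory $M$ is drawn from $\mu$. Put $\Delta=\log|\Omega|-\mathbf H(M)$.

**Lemma 3.3.** *Both $\Delta$ and $\mathbb E\,\Phi(M)$ are at most $n/(Kt^2)$.*

*Proof.* We have $\mathbf H(M)=\log Z+\beta\,\mathbb E\Phi$. Hypothesis 1 gives $Z\ge|F|\,2^{-\beta\delta n/t^2}$. Hence

$$\Delta+\beta\,\mathbb E\Phi=\log|\Omega|-\log Z\le R+\beta\delta n/t^2.$$

Since $\beta\ge\min\{1,(\log n)/T\}/(10K^2t)$ and the conclusion of the theorem fails, $R\le10K^2\beta\delta n/t^2$. The right-hand side is therefore at most $\beta n/(Kt^2)$. Both terms on the left are nonnegative, and $\beta\le1$. ∎

In particular, the expected number of holes is at most $n/(Kt^2)$. We will contradict this by studying changes to one or two cells.

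**Definition 3.4 (Quiet cells and rare values).** Given $M$, let $X_i$ be the set of evaluation queries that probe cell $i$, and let $Y_i$ be the set of test queries that probe it. Together they are the *readers* of $i$. The cell is *quiet* if $|X_i|\le Kt$ and $|Y_i|\le KT$.

A content $z\in[W]$ *produces $y$ at $i$* if some query in $X_i$ returns $y$ on $M^{i\to z}$. The value $y$ is *rare at $i$* if at most $q^{-10}W$ contents produce it.

At most $2n/K$ cells are not quiet. A query does not depend on a cell before probing it. Thus the readers of $i$, the quietness of $i$ and the values rare at $i$ depend only on $M_{-i}$.

To *resample* cell $i$ is to draw its content from $\mu$ conditioned on $M_{-i}$. This preserves the distribution $\mu$. Let $P_i(M,z)$ be the probability that the new content is $z$. Let $p_{i,y}$ be the probability that the new content produces $y$ at $i$. Both depend only on $M_{-i}$.

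**Lemma 3.5.** *If $i$ is quiet, then $1/(16q)\le\mu(M^{i\to z})/\mu(M)\le16q$ for every $z$. If in addition $y$ is rare at $i$, then $p_{i,y}\le16q^{-9}$.*

*Proof.* Rewriting a quiet cell changes $D$ by at most $Kt+1\le2Kt$. It changes $A_M$ in at most $2Kt$ elements and $G_M$ in at most $KT$ elements. By (1), $\beta\Phi$ changes by at most $4+\log q$. This applies to any two contents of the cell, so $P_i(M,z)\le16q/W$. The second claim follows. ∎

### 3.2 Most answers can be dislodged

An evaluation query $x$ is *loose* if it probes a quiet cell at which $f_M(x)$ is rare. Otherwise it is *pinned*. We show that the answers to pinned queries carry little information, and that there are consequently few of them.

**Lemma 3.6.** *The expected number of pinned queries is at most $n/20$.*

*Proof.* Let $\Pi$ be the restriction of $f_M$ to the pinned queries, and let $|\Pi|$ be the size of its domain. We bound $\mathbf H(\Pi)$ from both sides. The constants hidden by $O(\cdot)$ in this proof depend only on $b$.

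*Lower bound.* We describe $M$ to a decoder who knows $\Pi$. Let $M^*\in F$ attain $D(M)$.

First, send with $n$ bits the set of pinned queries on which $f_M$ and $f_{M^*}$ agree. It has at least $|\Pi|-D(M)$ elements. Next, send the index of $M^*$ among the members of $F$ that give these answers. Finally, list the cells in which $M$ differs from $M^*$, with their contents, using $O((D(M)+1)\log n)$ bits. By hypothesis 3,

$$\mathbf H(M\mid\Pi)\le\log|\Omega|-\varepsilon\,\mathbb E|\Pi|\log n+O(n+\mathbb E D(M)\log n).$$

Since $\Pi$ is a function of $M$, Lemma 3.3 gives

$$\mathbf H(\Pi)=\mathbf H(M)-\mathbf H(M\mid\Pi)\ge\varepsilon\,\mathbb E|\Pi|\log n-O\!\left(\frac{n\log n}{K}\right). \tag{2}$$

*Upper bound.* Fix a colouring of the cells with $J=Kt^2$ colours. Let $U_h$ be the contents of the cells of colour $h$, and let $V_h$ be the contents of all other cells. We have $\mathbf I(U_h;V_h)=\mathbf H(U_h)+\mathbf H(V_h)-\mathbf H(M)\le\Delta$. By the chain rule,

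$$\mathbf H(\Pi)=\sum_h\mathbf I(\Pi;U_h\mid U_1,\dots,U_{h-1})\le\sum_h\mathbf I(\Pi,V_h;U_h)\le J\Delta+\sum_h\mathbf H(\Pi\mid V_h). \tag{3}$$

Lemma 3.3 gives $J\Delta\le n$.

We now describe $\Pi$ to a decoder who knows $V_h$. Send the domain of $\Pi$, and the addresses and contents of the cells of colour $h$ that are not quiet. Call the remaining cells of colour $h$ *hidden*. The decoder can run every evaluation query until it terminates or reaches a hidden cell. For each hidden cell $i$, it thus knows the set $X'_i\subseteq X_i$ of queries whose first hidden cell is $i$.

The decoder computes a list $L_i$ as follows. A value $y$ belongs to $L_i$ if, for at least $q^{-10}W/2$ contents $z$, some query in $X'_i$ returns $y$ on $M^{i\to z}$ without probing another hidden cell. Since $i$ is quiet, $|L_i|\le2Ktq^{10}\le2q^{11}$.

For each pinned query $x\in X'_i$, send one bit telling whether $f_M(x)\in L_i$. Then send its position in $L_i$ if it is there, and the full answer otherwise. This determines $\Pi$.

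We sum the lengths of these descriptions over all colours, and average over a uniformly random colouring independent of $M$.

- The domains and the length fields cost $O(Jn)=O(K\delta^2n\log n)$ bits.
- The cells that are not quiet cost $O((n/K)\log n)$ bits, since each is sent once.
- Each of the at most $nt$ pairs $(x,i)$ with $x\in X_i$ is charged at most once. The flags and list positions therefore cost $O(nt\log q)=O((n/K)\log n)$ bits.

It remains to bound the cost of the full answers. Fix $M$, a pinned query $x$ and a quiet cell $i$ that it probes. The value $y=f_M(x)$ is not rare at $i$. So for more than $q^{-10}W$ contents $z$, we can fix a query $x_z\in X_i$ that returns $y$ on $M^{i\to z}$.

Call $z$ *spoiled* if this run of $x_z$ probes another cell with the colour of $i$. This has probability at most $t/J$. If $z$ is not spoiled, then $x_z\in X'_i$ and $z$ counts towards the membership of $y$ in $L_i$. Hence $y\notin L_i$ only if more than half of these contents are spoiled. By Markov's inequality, this has probability at most $2t/J$. The full answers thus have expected total length at most

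$$nt\cdot\frac{2t}{J}\cdot\lceil\log n\rceil=O\!\left(\frac{n\log n}{K}\right).$$

Averaging (3) over the colouring gives $\mathbf H(\Pi)=O((n\log n)/K)$. Together with (2), this yields $\mathbb E|\Pi|=O(n/(\varepsilon K))$, which is at most $n/20$ for $K$ large enough. ∎

### 3.3 Counting holes

**Definition 3.7 (Filling moves).** A pair $(i,y)$ is *admissible* in $M$ if $i$ is quiet, $y$ is rare at $i$, and $y\notin Y_i$. A *move* is a pair $(i,z)$ of a cell and a content. It *fills* a hole $y$ if $(i,y)$ is admissible and $z$ produces $y$ at $i$. For a hole $y$, let

$$\Lambda_y=\sum_{(i,z)\text{ fills }y}P_i(M,z)=\sum_{i:\,(i,y)\text{ admissible}}p_{i,y}.$$

For every other value, let $\Lambda_y=0$.

We bound the first moment of these quantities from below and the second moment from above.

**Lemma 3.8.** $\mathbb E\sum_y\Lambda_y\ge n/25$.

*Proof.* Let $E_{i,y}$ be the event that $(i,y)$ is admissible, $y\in G_M$, and no evaluation query outside $X_i$ returns $y$. Admissibility includes $y\notin Y_i$, so this event depends only on $M_{-i}$.

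Given any $M_{-i}$ in this event, $y$ lies in $A_M$ with probability $p_{i,y}$, and is a hole otherwise. By Lemma 3.5, $p_{i,y}\le1/2$. Therefore

$$\mathbb E\sum_y\Lambda_y=\sum_{i,y}\mathbb E\big[\mathbf 1_{E_{i,y}}\,p_{i,y}(1-p_{i,y})\big]\ge\frac12\sum_{i,y}\Pr[E_{i,y}\text{ and }y\in A_M]. \tag{4}$$

Changing one answer destroys at most two simple values. By hypothesis 2, $M$ has at least $n/5-2D(M)$ simple values, and at least $n/5-2\Phi(M)$ of them lie in $G_M$. By Lemmas 3.3 and 3.6, in expectation at least $n/10$ simple values lie in $G_M$ and have a loose preimage.

For each such value $y$, choose a quiet cell $i$ that its preimage probes and at which $y$ is rare. The pair $(i,y)$ is counted on the right of (4) unless $y\in Y_i$.

To bound these exceptions, fix $i$ and condition on $M_{-i}$, which determines $Y_i$. If $i$ is quiet, the actual content of the cell produces each rare value in $Y_i$ with probability at most $16q^{-9}$. Since $\sum_i|Y_i|\le nT\le nq$, the expected number of exceptions is at most $16nq^{-8}=o(n)$. The right-hand side of (4) is therefore at least $n/20-o(n)$. ∎

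For the second moment, we show that two moves are usually independent up to a constant factor. Let $N_i(z)$ consist of $i$ and all cells that the readers of $i$ probe on $M^{i\to z}$. Let $N_i^*$ be the set of cells that belong to $N_i(z)$ for more than $W/(16q)^2$ contents $z$. For a quiet cell $i$,

$$|N_i(z)|\le1+Kt^2+KT^2\le q^3,\qquad |N_i^*|\le256q^5. \tag{5}$$

An ordered pair of moves $(i,z),(j,z')$ *interferes* if

$$j\in N_i(M_i)\cup N_i(z)\qquad\text{or}\qquad i\in N_j(z')\cup N_j^*.$$

This includes the case $i=j$.

**Lemma 3.9.** *If $i$ and $j$ are quiet and the pair $(i,z),(j,z')$ does not interfere, then $P_j(M,z')\le2^{33}P_j(M^{i\to z},z')$.*

*Proof.* Let $M'=M^{i\to z}$. The readers of $i$ do not probe $j$ on $M$ or on $M'$, and all other queries run identically on the two memories. So $j$ has the same readers in both, none of them probes $i$, and $j$ is quiet in $M'$. Define

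$$a(v)=\frac{\mu(M^{j\to v})}{\mu(M)},\qquad a'(v)=\frac{\mu(M'^{\,j\to v})}{\mu(M')}.$$

By Lemma 3.5, these numbers lie between $1/(16q)$ and $16q$.

Suppose that $i\notin N_j(v)$. The readers of $j$ then avoid $i$ both before and after $v$ is written in cell $j$. This write therefore changes the same answers in the same way in $M$ and in $M'$. Consequently, it has the same effect in both memories on the function

$$\Psi(Q)=D(M)+|G_Q\triangle A_M|,$$

in which $M$ is fixed and the memory $Q$ varies.

As in Lemma 3.5, each write to a quiet cell changes the distance by at most $2Kt$ and the image in at most $2Kt$ elements. So $|\Phi-\Psi|$ is zero at $M$, at most $4Kt$ at $M'$ and at $M^{j\to v}$, and at most $8Kt$ at $M'^{\,j\to v}$. The two changes in energy thus differ by at most $16Kt$. By (1), $a(v)$ and $a'(v)$ are within a factor $2^{16}$ of each other.

This applies to $v=z'$. Since $i\notin N_j^*$, it also applies to all but $W/(16q)^2$ contents $v$. Hence

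$$\sum_va'(v)\le2^{16}\sum_va(v)+\frac{W}{16q}\le2^{17}\sum_va(v).$$

The claim follows because $P_j(M,z')=a(z')/\sum_va(v)$ and $P_j(M',z')=a'(z')/\sum_va'(v)$. ∎

**Lemma 3.10.** $\mathbb E\sum_y\Lambda_y^2\le\mathbb E\sum_y\Lambda_y+2^{34}t^2n$.

*Proof.* For a hole $y$, expand $\Lambda_y^2$ as the sum of $P_i(M,z)P_j(M,z')$ over ordered pairs of moves that fill $y$.

*Interfering pairs.* By (5), a fixed first move satisfies the first interference condition for at most $2q^3$ cells $j$. A fixed second move satisfies the second condition for at most $257q^5$ cells $i$. The filling moves at any one cell have total probability at most $16q^{-9}$. Interfering pairs thus contribute at most

$$\Lambda_y\,(2q^3+257q^5)\cdot16q^{-9}\le\Lambda_y.$$

*Other pairs.* Let $\Omega_{i,j,y}$ be the set of memories on which every evaluation query returning $y$ probes exactly one of $i$ and $j$, and both cases occur.

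Suppose that two moves $(i,z),(j,z')$ fill the hole $y$ and do not interfere. Let $M''$ result from applying both. On $M''$, the queries in $X_i$ run as on $M^{i\to z}$ and avoid $j$. The queries in $X_j$ run as on $M^{j\to z'}$ and avoid $i$. Each of the two sets contains a query returning $y$. All remaining evaluation queries run as on $M$, so they do not return $y$. Hence $M''\in\Omega_{i,j,y}$.

Fix $i$, $j$ and $y$. By Lemma 3.9, the expected contribution of these pairs is at most

$$2^{33}\sum\mu(M)\,P_i(M,z)\,P_j(M^{i\to z},z'),$$

where the sum is over the triples $(M,z,z')$ with $M''\in\Omega_{i,j,y}$. This sum is the probability of ending in $\Omega_{i,j,y}$ after drawing $M$, resampling $i$, and then resampling $j$. Resampling preserves $\mu$, so the sum equals $\mu(\Omega_{i,j,y})$.

Finally, for each $y$, a memory belongs to $\Omega_{i,j,y}$ for at most $2t^2$ ordered pairs $(i,j)$. Indeed, one of the two cells is probed by the first query that returns $y$. The other is probed by the first query that returns $y$ and avoids that cell. Therefore $\sum_{i,j,y}\mu(\Omega_{i,j,y})\le2t^2n$. ∎

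We can now prove the main result of this section.

*Proof of Theorem 3.2.* Let $m_1=\mathbb E\sum_y\Lambda_y$. Only holes contribute to this sum. The Cauchy–Schwarz inequality and Lemma 3.10 give

$$\mathbb E\,|G_M\setminus A_M|\ge\frac{m_1^2}{m_1+2^{34}t^2n}.$$

The right-hand side increases with $m_1$. By Lemma 3.8, it is at least $n/(625\cdot2^{35}t^2)\ge2^{-45}n/t^2$. By Lemma 3.3, the left-hand side is at most $n/(Kt^2)$. This contradicts $K>2^{45}$. ∎

## 4 Leaf queries on the XBWT of a trie

We now apply Theorem 3.2 to the parent function. The bound holds even when the redundancy is measured from the worst-case entropy $\mathcal C(n,\sigma)$.

**Theorem 4.1.** *For all constants $\varepsilon>0$ and $b\ge1$ there is $\delta>0$ such that the following holds for all large $n$. Let $n^\varepsilon\le\sigma\le n$, $1\le t\le\delta\sqrt{\log n}$ and $1\le T\le n^{\delta/t}$. Suppose that a representation of $\mathcal C(n,\sigma)+R$ bits answers $\mathrm{parent}$ with $t$ probes and $\mathrm{leaf}$ with $T$ probes, both on co-lexicographic ranks. On each trie, up to $\delta n/t^2$ leaf queries may be answered incorrectly. Then*

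$$R\ge\frac{\delta n}{t^3}\min\left\{1,\frac{\log n}{T}\right\}.$$

*The same conclusion holds, for any $k\ge0$, if every trie is stored in at most $n\mathcal H_k+R$ bits.*

The next two lemmas provide hypotheses 2 and 3 of Theorem 3.2. In both, $2\le\sigma\le n$ and $n$ is large.

**Lemma 4.2.** *For at least one eighth of all tries, the parent function has at least $n/5$ simple values.*

*Proof.* Write the outgoing labels of the nodes as columns, in pre-order. By [2, Remark 3.5 and Corollary 3.9], the $n$ column rotations of these matrices give each $\sigma\times n$ binary matrix with $n-1$ ones exactly once. So the number of unary nodes in a uniform trie is distributed as the number of columns with a single one in a uniform such matrix.

Place the ones successively in distinct random positions, and fix a column. The first one falls in it with probability $1/n$. At least $n(\sigma-1)$ positions are always free, so each later one avoids the remaining $\sigma-1$ positions of the column with probability at least $1-1/n$. By symmetry among the ones, the column has a single one with probability at least

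$$\frac{n-1}{n}\left(1-\frac1n\right)^{n-2}\ge\frac1e.$$

Hence there are at least $n/4$ unary nodes with probability at least $(1/e-1/4)/(3/4)>1/8$. Every unary node other than the root is a simple value. ∎

**Lemma 4.3.** *A partial function defined on $m$ points is extended by the parent function of at most $2^{\mathcal C(n,\sigma)+4n}\sigma^{-m}$ tries.*

*Proof.* There are at most $\binom{n+\sigma-2}{n-1}\le4^n$ symbol distributions. Fix one. It determines the incoming label of every rank. Each prescribed parent of a node other than the root then specifies a one of the XBWT, and in any consistent trie these ones are distinct.

This leaves $j\le n-m$ ones, which can be placed in at most $(n\sigma)^j/j!\le e^n\sigma^{n-m}$ ways. On the other hand, $2^{\mathcal C(n,\sigma)}\ge\sigma^{n-1}/n\ge\sigma^n/n^2$. The claim follows from $n^2(4e)^n\le2^{4n}$. ∎

*Proof of Theorem 4.1.* By concavity of $h_2$ and the inequality $m\,h_2(j/m)\le\log\binom mj+\log(m+1)$,

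$$n\mathcal H_k\le n\mathcal H_0\le n\sigma\,h_2\!\left(\frac{n-1}{n\sigma}\right)\le\mathcal C(n,\sigma)+O(\log n).$$

Under either space assumption, we may therefore pad the memories to a common length with

$$\mathcal C(n,\sigma)\le\log|\Omega|\le\mathcal C(n,\sigma)+R+O(\log n).$$

We may assume $R\le n$, so that $s\le n^2$.

Take the parent queries as evaluation queries and the negated leaf queries as test queries. Let $F$ consist of the memories of the tries in Lemma 4.2. Then $|F|\ge2^{-R-O(\log n)}|\Omega|$. The image of the parent function is the set of internal nodes, which gives hypothesis 1. Lemmas 4.2 and 4.3 give hypotheses 2 and 3.

Theorem 3.2 now bounds $R+O(\log n)$ from below. Its bound exceeds $\sqrt n$, so halving $\delta$ absorbs the $O(\log n)$ term. ∎

**Corollary 4.4.** *Let $n^\varepsilon\le\sigma\le n$. In every representation of $n\mathcal H_k+o(n)$ bits that answers $\mathrm{parent}$ on co-lexicographic ranks with $O(1)$ probes, each of $\mathrm{leaf}$, $\mathrm{degree}$ and $\mathrm{nth}$ needs $\omega(\log n)$ probes in the worst case.*

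*Proof.* Otherwise, there is a constant $C$ such that leaf queries take at most $C\log n$ probes for infinitely many $n$. For these $n$, Theorem 4.1 gives $R=\Omega(n)$. ∎

### 4.1 Comparison with lower bounds for inversion

The closest earlier result is due to Golynski [9]. He proved that a permutation supporting evaluation with $t$ probes and inversion with $T$ probes has redundancy $\Omega((n\log n)/(tT))$, when $t,T\le\frac1{16}\log n/\log\log n$; see [13, Lemma 3.5]. His method deletes cells and recovers the lost answers from the opposite queries. It suits a pair such as $\mathrm{parent}$ and $\mathrm{nth}$, but the answer to a leaf query does not identify a child. For constant $t$ and $T\ge\log n$, Theorem 4.1 obtains the same trade-off from one-bit answers.

In the black-box model, an algorithm can evaluate a function $f:[n]\to[n]$ and can read $S$ bits of advice about $f$ for free. Yao's argument [17] gives $ST=\Omega(n\log n)$ for finding a preimage with $T\le\sqrt n$ evaluations. Large improvements would imply new circuit lower bounds [5]. For questions with one-bit answers, the encoding and presampling methods [6, 4] lead to bounds of the form $ST=\Omega(n)$. When $S=o(n)$, such a bound excludes only constant time. Theorem 3.2 recovers the missing logarithm.

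**Corollary 4.5.** *There is a constant $\delta>0$ with the following property. Suppose that every $f:[n]\to[n]$ has $S$ bits of advice with which a fixed deterministic algorithm decides whether $y$ is in the image of $f$, for all but $\delta n$ values $y$. If the algorithm makes at most $T$ adaptive evaluations, where $1\le T\le n^\delta$, then $S=\Omega(n\min\{1,(\log n)/T\})$.*

*Proof.* Let the memory be the table of $f$, so that $W=s=n$ and $t=1$. A random function has $n(1-1/n)^{n-1}\ge n/e$ simple values in expectation. As in Lemma 4.2, one eighth of all functions satisfy hypothesis 2.

Fix the advice string that is most common among these functions, and let $F$ consist of those among them that receive it. Then $|F|\ge2^{-S-3}|\Omega|$. The algorithm with this advice gives the test queries. Hypothesis 3 holds with $\varepsilon=1$, so Theorem 3.2 applies. ∎

## 5 Degree and j-th child queries

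In this section we show that Corollary 4.4 is tight for $\mathrm{leaf}$ and $\mathrm{degree}$, and nearly tight for $\mathrm{nth}$. Queries are deterministic and their times are worst-case. We make no claim about construction time.

**Theorem 5.1.** *The index of Lemma 2.1 can be extended as follows, without changing the running times of its operations.*

1. *For every integer $2\le\ell\le n^{1/10}$, it answers $\mathrm{leaf}$ and $\mathrm{degree}$ in $O(\ell^6\log n)$ time with $O((n\log^2\ell)/\ell)$ additional bits.*
2. *It answers $\mathrm{nth}$ in $O(\log n\,(\log\log n)^{12})$ time with $o(n)$ additional bits.*

We invert the parent function with Hellman's chains [10]. Following Fiat and Naor [8], we treat values with many preimages separately and use hash functions of limited independence. Other refinements of these tables are studied in [14]. Kuszmaul and Kuszmaul [12, Theorem 1] invert any function in $O(T)$ time with $O((n\log n)/T)$ bits when $T=O(\log n/\log\log n)$. That space bound is of order at least $n\log\log n$, whereas we need $o(n)$ bits.

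The usual tables spend $\Theta(\log n)$ bits per chain on a pointer from its end to its start. We use very short chains and do not store these pointers. They form a permutation, which we invert with Lemma 2.2.

**Lemma 5.2.** *Let $2\le\ell\le n^{1/10}$. Let $\kappa:[n]\to[2n]$ be computable in time $\tau$, with at most $\ell$ preimages per value. There is a structure of $O((n\log^2\ell)/\ell)$ bits that lists $\kappa^{-1}(y)$, for any $y$, in $O(\ell^5(\ell+\tau)\log n)$ time.*

*Proof.* Choose a prime $p$ with $2n<p<4n$. Extend $\kappa$ to $\mathbb F_p$ by setting $\kappa(x)=x$ outside $[n]$. Each value now has at most $2\ell$ preimages. We call $\kappa(x)$ the *key* of $x$.

For a polynomial $g$ over $\mathbb F_p$, a *chain* is a sequence $x_1,\dots,x_\ell$ with $x_{a+1}=g(\kappa(x_a))$. Its *start* is $x_1$ and its *end* is $\kappa(x_\ell)$. A *table* consists of a polynomial of degree less than $2\ell$ and a set of its chains in which no key occurs twice.

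*Covering the domain.* Let $U$ be the set of elements not covered by the tables chosen so far. Choose $g$ uniformly, and choose $m=\lfloor p/(4\ell^3)\rfloor$ independent uniform starts. Keep a chain if its keys are distinct and occur in none of the other $m-1$ chains. Two chains evaluate $g$ fewer than $2\ell$ times, so their joint distribution is the same as for a fully random function.

Fix a chain and a position $a$. Each sequence with distinct keys occurs with probability $p^{-\ell}$. At least $|U|(p-2\ell^2)^{\ell-1}$ such sequences have $x_a\in U$. So the chain has distinct keys and $x_a\in U$ with probability at least $(|U|/p)(1-2\ell^3/p)$.

Condition on such a sequence. Until a second chain meets its keys, each element of the second chain is either uniform or a repetition of an earlier element of that chain. The two chains therefore share a key with probability at most $\ell\cdot2\ell^2/p$. By a union bound, the first chain is kept and has $x_a\in U$ with probability at least

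$$\frac{|U|}{p}\left(1-\frac{2m\ell^3}{p}\right)\ge\frac{|U|}{2p}.$$

The kept chains contain no element twice. Hence some choice covers at least $m\ell|U|/(2p)\ge|U|/(16\ell^2)$ elements of $U$.

After $\lceil16\ell^2\ln\ell\rceil$ tables, at most $p/\ell$ elements remain. Treat these as chains of length one, and divide them among $2\ell$ further tables so that the keys within each table are distinct. In total there are $N=O(\ell^2\log\ell)$ tables and $h=O((n\log\ell)/\ell)$ chains.

*Storing the tables.* Store one ID for the pairs (table, start) and another for the pairs (table, end). Both sets have $h$ elements in a universe of size $Np$, so they take $O((n\log^2\ell)/\ell)$ bits. The polynomials take $O(N\ell\log n)=O(n/\ell)$ bits.

The map from the rank of a chain's start to the rank of its end is a permutation of $[h]$. We can evaluate it in $O(\ell(\ell+\tau))$ time by walking along the chain. Apply Lemma 2.2(2) with $d=\min\{h,\lceil\log n\rceil\}$. With $O(h+\log n)$ more bits, we can then find a start from its end in $O(\ell(\ell+\tau)\log n)$ time.

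*Answering a query.* For each table, compute $y_0=y$ and $y_{a+1}=\kappa(g(y_a))$ up to $y_{\ell-1}$. For a table with chains of length one, use only $y_0$. Whenever $y_a$ is an end in that table, recover the start and walk along the chain. Collect the elements of $[n]$ with key $y$, and finally remove duplicates.

Every preimage of $y$ lies on a stored chain, and the end of that chain is one of the values tested. The time is $O(N\ell^2(\ell+\tau)\log n)$, which is within the stated bound. ∎

*Proof of Theorem 5.1.* Call a node *heavy* if it has more than $\ell$ children, and *light* otherwise. There are at most $n/\ell$ heavy nodes. Store one ID for them and another for the prefix sums of their degrees. These take $O((n\log\ell)/\ell)$ bits and give the degree of a heavy node in constant time.

*Part 1.* Set $\kappa(v)=\mathrm{parent}(v)$ if $v$ is a child of a light node, and $\kappa(v)=n+v$ otherwise. This function is computable in constant time and has at most $\ell$ preimages per value. Lemma 5.2 lists the children of any light node, which gives its degree within the stated bounds.

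*Part 2.* Take $\ell=\lceil\log\log n\rceil^2$. The children of a light node keep their parent as their key, so we can list and sort them. We divide the children of heavy nodes into buckets of at most $\ell$ elements, and use the bucket as the key. To recognise buckets we use short signatures of prefixes, an idea from monotone minimal perfect hashing [1].

Give each child $v$ of a heavy node the *code* $n\cdot\mathrm{parent}(v)+v$, written as a binary string of fixed length $O(\log n)$. Consider the sorted list of these codes, which is not stored. The prefix sums give the position in this list of the $j$-th child of any heavy node.

Cut the list into groups of $L=\lceil\log n\rceil^2$ codes, the last of which may be shorter. Store the first code of each group in a linear-space predecessor structure with $O(\log\log n)$ query time [16]. This takes $O(n/\log n)$ bits and finds the group of any code.

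Every set of at least two codes has a prefix shared by between one third and two thirds of its members. To find it, extend the empty prefix by the more frequent next bit until at most two thirds of the members remain. Split each group recursively by such prefix tests, stopping at sets of size at most $\ell$. These sets are the buckets. The decision tree of a group has $O(L/\ell)$ nodes and depth $O(\log\log n)$.

Each test can be stored in $O(\log\log n)$ bits. Read its prefix as an integer, and consider the nonzero differences between this integer and the equally long prefixes of the codes in the group. Their product has $O(\log^3n)$ prime factors, so some prime of $O(\log\log n)$ bits divides none of them. Store this prime, the length of the prefix, and the residue of the prefix. Comparing residues then performs the test correctly on every code of the group. Pointers within the decision tree also take $O(\log\log n)$ bits.

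The codes with a given prefix form an interval of their group. The endpoints of the intervals of all tests cut the group into $O(L/\ell)$ pieces, each contained in one bucket. For each piece, store its first position in the group, its bucket, and the number of earlier members of that bucket. Each group thus fits in a slot of $O((L/\ell)\log\log n)$ bits, and all slots together take $o(n)$ bits.

Give the children in bucket $a$ of group $i$ the key $n+(i-1)L+a$, which is less than $2n$. Give the root the key $2n$. Keys are computable in $O(\log\log n)$ time and have at most $\ell$ preimages each. Lemma 5.2 therefore lists a bucket in $O(\ell^6\log n)$ time with $o(n)$ more bits.

To answer $\mathrm{nth}(v,j)$ for a heavy node, first check that $j\le\mathrm{degree}(v)$. Compute the position of the required code, and find its piece by binary search. This gives its bucket and its rank within the bucket. List the bucket, sort it by code, and return the element of that rank. ∎

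Combining the two bounds gives the exact threshold.

**Corollary 5.3.** *Let $0<\varepsilon\le\varepsilon'<1$ be constants, let $n^\varepsilon\le\sigma\le n^{\varepsilon'}$, and let $k$ be as in Lemma 2.1. A representation of $n\mathcal H_k+o(n)$ bits that answers $\mathrm{parent}$ in $O(1)$ time and $\mathrm{leaf}$ in $O(T)$ time, both on co-lexicographic ranks, exists if and only if $T=\omega(\log n)$. The same holds with $\mathrm{degree}$ in place of $\mathrm{leaf}$.*

*Proof.* Necessity is Corollary 4.4. For sufficiency, apply Theorem 5.1(1) with $\ell=\lceil\min\{(T/\log n)^{1/6},\log n\}\rceil$, which tends to infinity. ∎

## 6 Conclusions

The entropy bound of Carfagna and Tosoni includes the topology of the trie, but this topology cannot be read quickly within the same space. For polynomial alphabets, with constant-time parent queries on co-lexicographic ranks, leaf queries in $O(\log n)$ time require $\Omega(n)$ additional bits. For any asymptotically larger time, $o(n)$ additional bits suffice. In the same setting, the best time for the $j$-th child with $o(n)$ additional bits lies between $\omega(\log n)$ and $\log n\cdot(\log\log n)^{O(1)}$.

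Several questions remain. The constant in our lower bound is very small, so we do not show that a whole bitvector of leaves must be stored. The bound does not cover alphabets of size $n^{o(1)}$, or indexes that support $\mathrm{child}$ but not $\mathrm{parent}$. We also do not know whether its factor $t^3$ is necessary. Finally, when $n/\rho$ bits are added for large $\rho$, the time in our lower bound grows linearly in $\rho$, while the time in our upper bound grows as a larger power of $\rho$.
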